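# Optimality conditions for the minimal time crisis from bounded regularized adjoints: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Boumaza and Rapaport obtained necessary optimality conditions for the time of crisis, without transversality, as a limit of Pontryagin's conditions for regularized problems. Their theorem requires a convexity property of the state-adjoint dynamics, a limit path that meets the boundary of the constraint set only at finitely many crossing times, and a uniform bound on either the adjoint vectors or certain integrals. We give a short proof of this theorem. Away from the crossing times, we split each adjoint vector into a Lipschitz function and a step function whose steps are asymptotically normal to the boundary. Extracting one subsequence then yields the covector together with its jumps, and the same formula shows that the two bounds are equivalent. The function defining the constraint set need only be of class $C^1$.

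## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Bayen, Boumaza and Rapaport ([3], Thm. 4.6) on optimality conditions for the *time of crisis problem*.

The time of crisis, introduced in viability theory by Doyen and Saint-Pierre [6], measures how long a controlled trajectory stays outside a given set $K$. Its integrand is discontinuous on $\partial K$, which puts the problem beyond the direct reach of the *Pontryagin Maximum Principle* (PMP) [9].

Several ways around this obstacle are known. When optimal paths cross $\partial K$ transversely, one can use the hybrid maximum principle [5] or an augmentation technique [4], and extremals of regularized problems converge along subsequences [5, 8]. Aseev and Smirnov [2, 10] treat characteristic integrands by means of approximating problems built from the optimal solution; see also [1] for differential inclusions. The regularization in [3] does not depend on that solution, and transversality is replaced there by a bound on the regularized adjoint vectors $p_n$, or on a sequence of integrals $I_n$.

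The proof in [3], which is the only one we know of this theorem, rests on seven preliminary statements. The two bounds are compared by an integration by parts involving second derivatives of the constraint. The covector is glued together from limits on an increasing family of sets, and its one-sided limits come from the Cauchy criterion. Its jumps are computed through a kernel estimate and a double limit. The conditions on the Hamiltonian require two Lebesgue point arguments. Two observations let us dispense with all these steps.

- Away from the crossing times, $p_n$ is exactly a Lipschitz function plus a step function. Each step is a nonnegative multiple of a mean of gradients, and this mean tends to the normal to $\partial K$. The comparison of the bounds, the convergence, the one-sided limits and the jumps can all be read off this formula.
- The *maximized* Hamiltonian contains no control. Its conservation law therefore passes to the limit pointwise, and the maximum condition reduces to an equality between two integrals.

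Splitting off the singular part of an adjoint vector is a familiar device for state constraints ([11], Chap. 9), and we recover the control by the classical closure argument of Filippov's existence theory [7]. From [3] we keep, and prove again, three short steps: the localization (3.1), the Gronwall estimate, and the use of the Hamiltonian to rule out a zero jump.

Section 2 describes the setting. The proof occupies Sections 3 and 4. Section 5 contains examples justifying three conventions that are implicit in the statement of [3] and explicit in ours.

## 2. The time crisis problem and its regularization

### 2.1. Hypotheses and standard tools

Let $T>0$, $x_0\in\mathbb R^d$, $U\subset\mathbb R^m$, $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R$. We set
$$F(x,p,u):=\big(f(x,u),\,-D_xf(x,u)^\top p\big),\qquad M(x,p):=\max_{u\in U}\,p\cdot f(x,u),$$
and make the following hypotheses.

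**(H1)** $U$ is non-empty and compact, $f$ is $C^1$, and $|f(x,u)|\le c(1+|x|)$ on $\mathbb R^d\times U$ for some $c\ge0$.

**(H2)** $F(x,p,U)$ is convex for all $(x,p)\in\mathbb R^{2d}$.

**(H3)** $\varphi$ is $C^1$ and $K=\{x\in\mathbb R^d\,;\ \varphi(x)\le 0\}$.

**(H4)** $\nabla\varphi$ does not vanish on $\partial K$.

By (H1), $F$ and $M$ are continuous.

A sequence of functions converges *strongly-weakly* on a compact set $C\subset[0,T]$ if it converges uniformly on $C$ and the derivatives converge weakly in $L^2(C)$ to the derivative of the limit. For an equi-Lipschitz sequence on $[0,T]$, uniform convergence implies strong-weak convergence, as one sees by testing the derivatives against step functions.

Besides the PMP, Gronwall's lemma and the Arzelà–Ascoli theorem, we use two classical facts.

- *Mazur's theorem.* A closed convex subset of $L^2$ is weakly closed.
- *Filippov's lemma* ([7]; [11], Sect. 2.3). Let $g:[0,T]\times U\to\mathbb R^k$ be measurable in $t$ and continuous in $u$. If $v$ is measurable and $v(t)\in g(t,U)$ a.e., then $v(t)=g(t,u(t))$ a.e. for some measurable $u:[0,T]\to U$.

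### 2.2. The original and the regularized problems

Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to U$, and let $x_u$ solve $\dot x=f(x,u)$, $x(0)=x_0$. The time of crisis problem is
$$\inf_{u\in\mathcal U}\int_0^T\mathbb 1_{K^c}(x_u(t))\,dt.\tag{2.1}$$
It is approximated by
$$\inf_{u\in\mathcal U}\int_0^T G_n(\varphi(x_u(t)))\,dt,\tag{2.2}$$
where the functions $G_n$ are as follows.

**(H5)** Each $G_n:\mathbb R\to[0,1]$ is $C^1$ and nondecreasing, and $G_n\to\mathbb 1_{(0,+\infty)}$ pointwise. There are numbers $a_n\le0\le b_n$ tending to $0$ such that $G_n=0$ on $(-\infty,a_n]$ and $G_n=1$ on $[b_n,+\infty)$.

Hypotheses (H1)–(H5) are implied by those of [3], where $\varphi$ and $G_n$ are $C^2$.

Let $(x_n,u_n)$ be an optimal pair for (2.2). By (H1) and Gronwall's lemma, the paths $x_n$ remain in a fixed ball. Hence a single constant $L$ bounds $|\dot x_n|$, $\|D_xf(x_n,u_n)\|$ and $|\nabla\varphi(x_n)|$. As in [3], we pass to a subsequence such that $x_n$ converges strongly-weakly on $[0,T]$ to a path $x^*$.

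**Assumption 2.1.** The zeros of $\varphi\circ x^*$ in $[0,T]$ are $r\ge1$ times $0<\tau_1<\dots<\tau_r<T$, and $\varphi\circ x^*$ changes sign at each of them.

The $\tau_i$ are the *crossing times*. No condition is imposed on the velocity at these times. We write
$$\Omega:=[0,T]\setminus\{\tau_1,\dots,\tau_r\},\qquad \nu_i:=\nabla\varphi(x^*(\tau_i)).$$
Since $x^*(\tau_i)\in\partial K$, (H4) gives $\nu_i\neq0$.

### 2.3. Extremals of the regularized problems

Set
$$\mu_n(t):=G_n'(\varphi(x_n(t)))\ge0,\qquad I_n:=\int_0^T\mu_n(t)\,dt.$$
Problem (2.2) is autonomous, with $C^1$ data and a free endpoint. The PMP therefore provides an absolutely continuous $p_n$ such that
$$\dot p_n=-D_xf(x_n,u_n)^\top p_n+\mu_n\nabla\varphi(x_n)\ \text{ a.e.},\qquad p_n(T)=0,\tag{2.3}$$
$$p_n\cdot\dot x_n=M(x_n,p_n)\ \text{ a.e.},\tag{2.4}$$
and such that $M(x_n,p_n)-G_n(\varphi(x_n))$ is a.e. constant. This last function is continuous and $p_n(T)=0$, so
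$$M(x_n(t),p_n(t))=G_n(\varphi(x_n(t)))-G_n(\varphi(x_n(T)))\quad\text{for every }t\in[0,T].\tag{2.5}$$

## 3. Properties of the sequence of adjoint vectors $(p_n)_n$

Choose times $0=t_0<\tau_1<t_1<\dots<\tau_r<t_r=T$ and define
$$I_{i,n}:=\int_{t_{i-1}}^{t_i}\mu_n\,ds,\qquad z_n(t):=\int_t^T D_xf(x_n,u_n)^\top p_n\,ds,$$
so that $I_n=I_{1,n}+\dots+I_{r,n}$. Our first statement is the splitting formula, which needs no boundedness hypothesis.

**Lemma 3.1.** *There are vectors $\nu_{i,n}$, tending to $\nu_i$ as $n\to\infty$, with the following property. If $C\subset\Omega$ is compact, then for all large $n$ and all $t\in C$,*
$$\mu_n(t)=0,\qquad G_n(\varphi(x_n(t)))=\mathbb 1_{K^c}(x^*(t)),\tag{3.1}$$
$$p_n(t)=z_n(t)-\sum_{i:\ \tau_i>t}I_{i,n}\,\nu_{i,n}.\tag{3.2}$$

*Proof.* The function $|\varphi(x^*)|$ has a positive lower bound on $C$. By uniform convergence, for large $n$ and all $t\in C$, the number $\varphi(x_n(t))$ lies outside $[a_n,b_n]$ and has the sign of $\varphi(x^*(t))$. This gives (3.1).

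Define $\nu_{i,n}$ as the weighted mean
$$\nu_{i,n}:=\frac1{I_{i,n}}\int_{t_{i-1}}^{t_i}\mu_n\nabla\varphi(x_n)\,ds,$$
with $\nu_{i,n}:=\nu_i$ if $I_{i,n}=0$. Take $\eta>0$ so small that each $J_i:=(\tau_i-\eta,\tau_i+\eta)$ lies in $[t_{i-1},t_i]\setminus C$. By (3.1), applied to the compact set $[0,T]\setminus\bigcup_iJ_i$, the weight $\mu_n$ vanishes outside $\bigcup_iJ_i$ for large $n$. Integrating (2.3) from $t\in C$ to $T$ then gives (3.2). For such $n$, the vector $\nu_{i,n}$ is either $\nu_i$ or a mean of $\nabla\varphi(x_n)$ over $J_i$. Hence
$$\limsup_{n\to\infty}|\nu_{i,n}-\nu_i|\le\sup_{s\in J_i}|\nabla\varphi(x^*(s))-\nu_i|,$$
and the right-hand side tends to $0$ with $\eta$. $\square$

**Proposition 3.2.** *The sequence $(I_n)_n$ is bounded exactly when $(p_n)_n$ is bounded in $L^\infty$. In that case, along a subsequence, each $I_{i,n}$ tends to some $\ell_i\ge0$, the functions $z_n$ converge strongly-weakly on $[0,T]$ to a Lipschitz function $z$, and $p_n$ converges strongly-weakly on every compact subset of $\Omega$ to*
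$$p(t):=z(t)-\sum_{i:\ \tau_i>t}\ell_i\,\nu_i.\tag{3.3}$$

*Proof.* By (2.3), $|p_n(t)|\le LI_n+L\int_t^T|p_n|\,ds$. Gronwall's lemma gives $\|p_n\|_\infty\le Le^{LT}I_n$.

Conversely, suppose that $(p_n)_n$ is bounded. Then $(z_n)_n$ is bounded and equi-Lipschitz. For large $n$, (3.2) gives
$$I_{i,n}\,\nu_{i,n}=(p_n-z_n)(t_i)-(p_n-z_n)(t_{i-1}).$$
The right-hand side is bounded and $\nu_{i,n}\to\nu_i\ne0$. Thus each $(I_{i,n})_n$ is bounded, and so is $(I_n)_n$.

By the Arzelà–Ascoli theorem, $(z_n,I_{1,n},\dots,I_{r,n})$ has a convergent subsequence. On a compact set $C\subset\Omega$, formula (3.2) shows that $p_n\to p$ uniformly. For large $n$, (3.1) gives $\dot p_n=\dot z_n$ a.e. on $C$, and $\dot z_n$ converges weakly to $\dot z=\dot p$. $\square$

## 4. Necessary conditions for the time of crisis

The Hamiltonian of (2.1) is $H(x,p,u):=p\cdot f(x,u)-\mathbb 1_{K^c}(x)$. The following conditions are those of [3], Definition 4.1.

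**Definition 4.1.** Let $u^*\in\mathcal U$ generate $x^*$. A *covector* for $(x^*,u^*)$ is a function $p:[0,T]\to\mathbb R^d$, absolutely continuous on each component of $\Omega$ and with one-sided limits at each $\tau_i$, such that
$$\dot p=-D_xf(x^*,u^*)^\top p\ \text{ a.e.},\qquad p(T)=0,\tag{4.1}$$
$$p\cdot f(x^*,u^*)=M(x^*,p)\ \text{ a.e.},\tag{4.2}$$
$$p(\tau_i^+)-p(\tau_i^-)=\ell_i\nabla\varphi(x^*(\tau_i))\quad\text{with }\ell_i>0,\quad 1\le i\le r,\tag{4.3}$$
$$H(x^*,p,u^*)=\max_{u\in U}H(x^*,p,u)=-\mathbb 1_{K^c}(x^*(T))\ \text{ a.e.}\tag{4.4}$$

We first recover the control, working on all of $[0,T]$ at once.

**Lemma 4.2.** *Suppose that $(p_n)_n$ is bounded in $L^\infty$, and let $p$ be given by (3.3). Then some $u^*\in\mathcal U$ generates $x^*$ and satisfies (4.1) and (4.2).*

*Proof.* We work along the subsequence of Proposition 3.2. The functions $F(x_n,p_n,u_n)=(\dot x_n,\dot z_n)$ converge weakly in $L^2(0,T)$ to $(\dot x^*,\dot z)$. Since $F$ is uniformly continuous on compact sets, the bounded sequence $F(x_n,p_n,u_n)-F(x^*,p,u_n)$ tends to $0$ pointwise on $\Omega$, hence in $L^2$. So $(\dot x^*,\dot z)$ is also the weak limit of the functions $F(x^*,p,u_n)$. These belong to
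$$\mathcal V:=\{v\in L^2([0,T];\mathbb R^{2d})\ ;\ v(t)\in F(x^*(t),p(t),U)\text{ a.e.}\}.$$
The set $\mathcal V$ is convex by (H2), and closed because each $F(x,p,U)$ is compact. By Mazur's theorem, $(\dot x^*,\dot z)\in\mathcal V$. Filippov's lemma gives $u^*\in\mathcal U$ with $(\dot x^*,\dot z)=F(x^*,p,u^*)$ a.e. Thus $u^*$ generates $x^*$, and (4.1) holds because $\dot p=\dot z$ a.e. and $p(T)=z(T)=0$.

Now integrate (2.4) over $[0,T]$. In $L^2$, $p_n\to p$ and $M(x_n,p_n)\to M(x^*,p)$ strongly by dominated convergence, while $\dot x_n\to\dot x^*$ weakly. Therefore
$$\int_0^T\big(M(x^*,p)-p\cdot f(x^*,u^*)\big)\,dt=0.$$
The integrand is nonnegative, which proves (4.2). $\square$

This brings us to the theorem of Bayen, Boumaza and Rapaport.

**Theorem 4.3.** *Assume (H1)–(H5) and Assumption 2.1. If $(I_n)_n$ is bounded, or if $(p_n)_n$ is bounded in $L^\infty([0,T];\mathbb R^d)$, then there exist an optimal control $u^*$ of (2.1) generating $x^*$ and a non-null covector $p$ for $(x^*,u^*)$. Along a subsequence, $p_n$ converges strongly-weakly to $p$ on every compact subset of $[0,T]\setminus\{\tau_1,\dots,\tau_r\}$.*

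*Proof.* Proposition 3.2 provides $p$ and the convergence. Lemma 4.2 provides $u^*$, (4.1) and (4.2). By (3.3), $p$ is Lipschitz on each component of $\Omega$ and has the jump $\ell_i\nu_i$ at $\tau_i$, with $\ell_i\ge0$.

Let $n\to\infty$ in (2.5), using (3.1) at $t$ and at $T$. We obtain
$$M(x^*(t),p(t))=\mathbb 1_{K^c}(x^*(t))-\mathbb 1_{K^c}(x^*(T))\quad\text{for every }t\in\Omega.$$
Together with (4.2), this is (4.4). The right-hand side jumps at each $\tau_i$, whereas $M$ and $x^*$ are continuous. So $p$ must jump at $\tau_i$, that is, $\ell_i>0$. This proves (4.3), and $p$ is non-null since $r\ge1$.

Finally, $\int_0^TG_n(\varphi(x_n))\,dt\le\int_0^TG_n(\varphi(x_u))\,dt$ for every $u\in\mathcal U$. By (3.1), (H5) and dominated convergence, the limit of this inequality says that $u^*$ is optimal. $\square$

**Remark 4.4.** Our statement spells out three conventions on which the proof in [3] also relies.

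1. Convergence holds along a subsequence, as in [3], Lemmas 3.3 and 4.3.
2. The control $u^*$ is supplied by compactness, as in the proof of [3], Lemma 4.3. This matters only when several controls generate $x^*$, and then only for (4.1).
3. The crossing times are the only zeros of $\varphi\circ x^*$. This is how Assumption 2.3 of [3] is used in the proofs of Property 3.1 and Theorem 4.6 there.

The next section shows that the theorem becomes false without any one of them.

## 5. Examples on the scope of the statement

Write $x=(y,w)\in\mathbb R^2$ and consider
$$\dot y=1,\qquad \dot w=uw,\qquad x(0)=0,\qquad U=[0,1],\qquad \varphi(y,w)=w+\rho(y),$$
where $\rho$ is a polynomial. Hypotheses (H1)–(H4) hold. Every control generates $x^*(t)=(t,0)$, so every control is optimal for (2.1) and (2.2). We have $\varphi(x^*(t))=\rho(t)$, and the second component $\pi_n$ of $p_n$ solves
$$\dot\pi_n=-u_n\pi_n+G_n'(\rho(t)),\qquad \pi_n(T)=0.$$
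An interval on which $|\dot\rho|\ge\kappa>0$ contributes at most $1/\kappa$ to $I_n$. In particular, $(I_n)_n$ is bounded when all zeros of $\rho$ are simple.

**Example 5.1 (the subsequence and the control).** Take $T=2$ and $\rho(t)=t-1$. If $u_n\equiv\alpha$, then for $t<1$,
$$\pi_n(t)=-\int_t^2e^{\alpha(s-t)}G_n'(s-1)\,ds\longrightarrow-e^{\alpha(1-t)}.$$
If $u_n$ alternates between the constants $0$ and $1$, the full sequence $(p_n)_n$ therefore diverges. If $u_n\equiv0$, its limit does not satisfy (4.1) for the optimal control $u^*\equiv1$.

**Example 5.2 (a contact at the final time).** Take $T=2$ and $\rho(t)=(t-1)(2-t)$. The only crossing time is $1$ and $(I_n)_n$ is bounded, but $x^*(T)\in\partial K$. By (4.1), a covector would vanish on $(1,2]$. Then $H=-1$ on $(1,2)$, whereas (4.4) requires $H=0$. So no covector exists.

**Example 5.3 (an interior contact without crossing).** Take $T=3$ and $\rho(t)=(t-1)^2(t-2)$, so that the only crossing time is $2$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. The functions
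$$G_n(\sigma):=\tfrac1n\,\theta(n^2\sigma+1)+\big(1-\tfrac1n\big)\theta(n\sigma)$$
satisfy (H5). Choose $u_n\equiv0$. For $0<\eta\le\frac12$, the substitution $t=1+s/n$ gives
$$\pi_n(1+\eta)-\pi_n(1-\eta)=\int_{1-\eta}^{1+\eta}\mu_n\,dt=\int_{-n\eta}^{n\eta}\theta'\big(1-s^2(1-s/n)\big)\,ds\longrightarrow\int_{-1}^{1}\theta'(1-s^2)\,ds>0.$$
Dominated convergence applies because the integrand is uniformly bounded and vanishes for $|s|\ge\sqrt2$. Since the other zero of $\rho$ is simple, $(I_n)_n$ is bounded. The positive limit above does not depend on $\eta$, so no subsequence of $(p_n)_n$ converges uniformly near $t=1$.

## 6. Conclusion

When the limit path meets $\partial K$ only at finitely many crossing times, formula (3.2) reduces the singular part of the regularized adjoint equation to the $r$ numbers $I_{i,n}$. If these are bounded, the covector and its jumps come from one extraction, and convexity is needed only to recover the control. No second derivative of $\varphi$ enters the argument.

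We have not revisited the separate question of when $(I_n)_n$ is bounded. Sufficient conditions, including transversality, are discussed in [3], Section 5.
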